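# Weighted Majority Voting after Gaussian Deliberation on Social Networks: A Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

When votes are independent noisy estimates of a correct outcome, the maximum likelihood rule for two alternatives is a weighted majority. This is no longer so once the voters have talked to each other, and the likelihood can then be #P-hard to compute (Conitzer 2013). How much accuracy do we give up by continuing to use a weighted majority, and how should its weights reflect the social network?

We answer this question when the votes are the signs of jointly Gaussian, nonnegatively correlated opinions. This covers any number of rounds of DeGroot averaging of Gaussian evidence, on any network. An explicit weighted majority asymptotically attains at least half the error exponent of the best monotone rule, and the constant one half is best possible. In a multi-round Gaussian version of Conitzer's conversations model, the guarantee holds against the maximum likelihood rule itself, on every undirected network. There, a voter's weight is her log-odds of being right times the return probability of a random walk. We also prove the guarantee for the original one-round binary model. For binary evidence of accuracy close to 1/2 and directed weighted averaging, no such guarantee is possible: if learning parity with noise is hard, the maximum likelihood rule can be nearly always right while no polynomial-time rule is much better than a coin flip.

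## Introduction

A group that has to decide a question of fact usually does two things: it talks, and then it votes. Talking tends to make each voter more reliable. It also makes the votes more redundant, because many of them now rest on the same evidence. An election organizer who counts every reliable voter as a separate expert will count that evidence many times over.

In principle, the maximum likelihood approach resolves this tension. We write down how the votes were formed and choose the alternative that best explains them. Conitzer (2013) did this for a model with one conversation on each edge of a social network. He found that the network affects the optimal rule and that the likelihood is #P-hard to compute. He closed by proposing that the approach be combined with DeGroot's model, in which opinions evolve over time. These results do not yet tell the organizer what rule to use, or how far a simple rule must fall short of the optimal one.

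We settle this, at the level of error exponents, for Gaussian opinions with nonnegative correlations. A convex quadratic program assigns to each such model a number $K$ and to each voter a discount factor. We multiply the classical log-odds weights by these factors. The resulting weighted majority errs with probability at most $e^{-K/4}$. On the other hand, every monotone rule errs with probability at least $\Phi(-\sqrt K)\approx e^{-K/2}$, where $\Phi$ is the standard normal distribution function. Both bounds hold for each individual network and each number of rounds. The factor of two is the true worst-case cost of using a weighted majority: there are networks on which a monotone rule nearly meets the second bound, while no choice of weights does much better than the first.

The restriction to monotone rules is necessary in general. It disappears, however, when the Gaussian evidence originates in the conversations, as the evidence does in Conitzer's model. Thus, for Gaussian conversations repeated any number of times on any undirected network, we obtain a closed-form rule that is within a factor of two of maximum likelihood in the exponent. We then examine which of these conclusions survive when the evidence is binary.

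## Background

We first fix how rules will be compared, and then review earlier work on dependent votes.

### Maximum Likelihood and Weighted Majority

There is a finite set $V$ of voters. The correct alternative $c\in\{-1,1\}$ is a priori uniform, and voter $v$ casts a vote $A_v\in\{-1,1\}$. Her *competence* is $p_v=P(A_v=c)$, and we write $q_v=1-p_v$.

A *rule* maps each profile of votes to a probability of choosing $1$. It may depend on the network and on all parameters of the model. Its *error* is the probability that it chooses $-c$, and its *exponent* is minus the logarithm of its error. The maximum likelihood rule has the smallest error of all rules. A rule is *monotone* if changing a vote from $-1$ to $1$ never lowers the probability of choosing $1$. A *weighted majority* has weights $\lambda_v\ge0$ and chooses the sign of $\sum_v\lambda_vA_v$, breaking ties by a fair coin.

If the votes are independent given $c$, the maximum likelihood rule is the weighted majority with weights $\log(p_v/q_v)$ (Nitzan and Paroush 1982; Shapley and Grofman 1984).

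### Review: Dependent Votes

In the *independent conversations model* (Conitzer 2013), the voters are the vertices of a graph with odd degrees. Each edge independently favors $c$ with probability $p>1/2$, and each voter follows the majority of her edges. Procaccia, Shah, and Sodomka (2015) studied a version with Gaussian evidence on the edges and ranked votes, and gave conditions under which common rules recover the truth in the limit.

In the model of DeGroot (1974), agents repeatedly average real-valued opinions. Golub and Jackson (2010) showed that the eventual consensus of a growing society approaches the truth exactly when the largest individual influence vanishes. Their result concerns the limit of deliberation. Before the limit is reached, the voters still disagree and the choice of voting rule matters.

Sufficient conditions for a large dependent electorate to be right have been given by Ladha (1992), Häggström, Kalai, and Mossel (2006), Mossel, Neeman, and Tamuz (2014), and Pivato (2017), among others. Braha and de Aguiar (2026) study the accuracy of simple majority under imitation dynamics. Our aim is different: we compare an explicit rule with the best rule for the same instance, and find the best constant in that comparison.

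## A Rule for Voters Who Have Deliberated

### The Repeated Conversations Model

We add time to the conversations model as follows.

**Definition 1 (Repeated conversations model).** *Let $G=(V,E)$ be a simple undirected graph with degrees $d_v\ge1$, and let $\mu>0$. In every round there is one conversation on each edge. In the first round, the outcomes of the conversations are independent variables $X_e\sim N(c\mu,1)$. In each later round, the outcome of a conversation is the midpoint of its two participants' opinions. After each round, a voter's opinion is the average of the outcomes of her conversations in that round. After $t\ge1$ rounds, she votes for the sign of her opinion.*

Our main theorem applies to a much larger class.

**Definition 2 (Gaussian opinions model).** *The model is given by a vector $m\in\mathbb R^V$ with positive entries and a positive semidefinite matrix $C$ with nonnegative entries and positive diagonal entries $C_{vv}=\sigma_v^2$. Given $c$, the opinions are $Y\sim N(cm,C)$ and the votes are $A_v=\operatorname{sgn}Y_v$. Thus $p_v=\Phi(m_v/\sigma_v)$. The model is* balanced *if $m=C\rho$ for some vector $\rho\ge0$.*

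For example, let every voter start with an independent signal $X_v\sim N(c\mu,1)$ and take part in finitely many rounds of averaging. The network may be directed and weighted, and may change from round to round according to a fixed schedule. Then $Y=WX$ for a row-stochastic matrix $W$, so $m=\mu\mathbf 1$ and $C=WW^T$. We call this the *Gaussian DeGroot model*. It is balanced whenever $W$ is doubly stochastic, with $\rho=\mu\mathbf1$.

Define the *capacity* of a Gaussian opinions model as

$$K=\max_{\rho\ge0}\ \left(2\rho^Tm-\rho^TC\rho\right).$$

The maximum is attained, because $\rho^TC\rho\ge\sum_v\sigma_v^2\rho_v^2$ for $\rho\ge0$. It is positive, because $m$ is. By concavity, $\rho\ge0$ is a maximizer exactly when

$$(C\rho)_v\ge m_v\ \text{ for all }v,\quad\text{with equality whenever }\rho_v>0.\tag{1}$$

For a maximizer we therefore have

$$K=\rho^Tm=\rho^TC\rho.\tag{2}$$

The capacity is the largest squared signal-to-noise ratio of a nonnegative combination of the hidden opinions. Closely related quantities appear in the pooling of real-valued forecasts (Clemen and Winkler 1985) and in Gaussian large deviations (Adler, Moldavskaya, and Samorodnitsky 2014). Our organizer, however, sees only the signs of the opinions.

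**Definition 3 (Discounted majority).** *Fix a maximizer $\rho$. The* discount factor *of voter $v$ is $\kappa_v=\rho_v\sigma_v^2/m_v$.* Discounted majority *is the weighted majority with weights*

$$\lambda_v=\kappa_v\log(p_v/q_v).$$

By (1), $0\le\kappa_v\le1$. If the voters are independent, every $\kappa_v$ equals $1$ and we recover the classical rule.

### Discounted Majority Attains Half the Exponent

**Theorem 1.** *In every Gaussian opinions model, the following hold.*

*(a) The error of discounted majority is at most $\prod_v(4p_vq_v)^{\kappa_v/2}\le e^{-K/4}$.*

*(b) The error of every monotone rule is at least $\Phi(-\sqrt K)$.*

*(c) If the model is balanced, the error of every rule, including the maximum likelihood rule, is at least $\Phi(-\sqrt K)$.*

Recall that $\Phi(-\sqrt K)=e^{-K/2-O(\log K)}$ as $K\to\infty$. So if some monotone rule has error $\varepsilon$, discounted majority has error at most $\varepsilon^{1/2-o(1)}$. Here the $o(1)$ tends to zero with $\varepsilon$, uniformly over all models.

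We use the following form of the Brascamp–Lieb inequality, due to Chen, Dafnis, and Paouris (2015). For convenience we include the standard martingale proof.

**Lemma 1.** *Let $Z\sim N(0,C)$, with $\sigma_v^2=C_{vv}>0$. Let $\kappa_v>0$ satisfy $x^TCx\le\sum_v\sigma_v^2x_v^2/\kappa_v$ for all $x$. Then for all measurable functions $g_v$ with values in a compact subinterval of $(0,\infty)$,*

$$\mathbb E\prod_vg_v(Z_v)^{\kappa_v}\le\prod_v\big(\mathbb E\,g_v(Z_v)\big)^{\kappa_v}.$$

*Proof.* Let $Z(s)$, $0\le s\le1$, be a Brownian motion with covariance $sC$. Let $M_v(s)$ be the conditional expectation of $g_v(Z_v(1))$ given the path up to time $s$. For $s<1$ this is a smooth positive function of $s$ and $Z_v(s)$, so $dM_v=a_vM_v\,dZ_v$ for an adapted process $a_v$. Put $x_v=\kappa_va_v$ and $M=\prod_vM_v^{\kappa_v}$. By Itô's formula, the drift of $M$ is

$$\frac M2\Big(x^TCx-\sum_v\sigma_v^2x_v^2/\kappa_v\Big)\le0.$$

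Since $M$ is bounded, $\mathbb EM(s)\le M(0)$. Letting $s\to1$ gives the result. ∎

*Proof of Theorem 1.* (a) Voters with $\rho_v=0$ have weight zero, so we restrict all sums and products to the other voters. The key observation is that the optimality condition (1) supplies the hypothesis of Lemma 1. Since $C_{uv}\ge0$, we have for every $x$

$$x^TCx\le\sum_{u,v}\frac{C_{uv}}2\Big(\frac{\rho_v}{\rho_u}x_u^2+\frac{\rho_u}{\rho_v}x_v^2\Big)=\sum_v\frac{(C\rho)_v}{\rho_v}x_v^2=\sum_v\frac{m_v}{\rho_v}x_v^2=\sum_v\frac{\sigma_v^2}{\kappa_v}x_v^2.\tag{3}$$

By symmetry, assume $c=1$. Let $g_v=(q_v/p_v)^{A_v/2}$. This is a function of $Y_v-m_v$, and $\mathbb Eg_v=2\sqrt{p_vq_v}$. The product $\prod_vg_v^{\kappa_v}$ equals $\exp(-\frac12\sum_v\lambda_vA_v)$, so it is at least $1$ whenever the rule can err. By Lemma 1, the error is at most

$$\mathbb E\prod_vg_v^{\kappa_v}\le\prod_v(4p_vq_v)^{\kappa_v/2}.$$

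Next we use a classical bound on the normal integral. The square $[-s,s]^2$ contains the disc of radius $s$. Comparing their standard Gaussian measures gives $(2\Phi(s)-1)^2\ge1-e^{-s^2/2}$, that is,

$$4\Phi(s)\Phi(-s)\le e^{-s^2/2}.\tag{4}$$

Apply this with $s=m_v/\sigma_v$. Since $\sum_v\kappa_vm_v^2/\sigma_v^2=\sum_v\rho_vm_v=K$, the error is at most $e^{-K/4}$.

(b) We exhibit a least favorable model, in the spirit of Huber and Strassen (1973). Let $m'=C\rho$, so that $m'\ge m$ by (1). Replace $m$ by $m'$ while keeping the noise $Y-cm$ fixed. This can only move votes toward $c$, so it cannot increase the error of a monotone rule.

It remains to show that every rule has error at least $\Phi(-\sqrt K)$ in the model $(m',C)$. There, the law of $Y$ given $c$ has density $\exp(c\rho^Ty-K/2)$ with respect to $N(0,C)$. Hence even an organizer who sees $Y$ can do no better than to choose the sign of $\rho^TY$. By (2), $\rho^TY\sim N(cK,K)$, so this choice has error $\Phi(-\sqrt K)$.

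(c) If $m=C\rho$ with $\rho\ge0$, then $\rho$ satisfies (1). With this maximizer, $m'=m$, and the preceding paragraph applies directly. ∎

The proof also shows that the organizer needs only bounds on the parameters. Suppose that the true means are at least $m_v$, the variances are $\sigma_v^2$, and the true covariances are at most $C_{uv}$ in absolute value. Then the bound (3) holds for the true covariance matrix, and $\mathbb Eg_v\le2\sqrt{p_vq_v}$. So the same weights have error at most $e^{-K/4}$ throughout this family of Gaussian models. The family contains $(m',C)$, so no rule, monotone or not, can guarantee an error below $\Phi(-\sqrt K)$ over it.

For repeated conversations, the quadratic program has a closed-form solution. Consider the *lazy random walk* on $G$, which at each step stays put with probability $1/2$ and otherwise moves to a uniformly random neighbor.

**Corollary 1.** *In the repeated conversations model with $t$ rounds, let $r_v$ be the probability that the lazy random walk started at $v$ is at $v$ after $2t-1$ steps. Then $p_v=\Phi\big(\mu\sqrt{d_v/(2r_v)}\big)$. For every $G$, $t$ and $\mu$, the weighted majority with weights*

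$$\lambda_v=r_v\log(p_v/q_v)$$

*has error at most $e^{-\mu^2|E|/4}$, and the maximum likelihood rule has error at least $\Phi(-\mu\sqrt{|E|})$.*

*Proof.* Let $B$ be the vertex–edge incidence matrix and $D$ the diagonal matrix of degrees. The lazy walk has transition matrix $P=\frac12D^{-1}BB^T$, and $Y=P^{t-1}D^{-1}BX$. Thus $m=\mu\mathbf1$. Using $D^{-1}P^T=PD^{-1}$, we get $C=2P^{2t-1}D^{-1}$, and in particular $\sigma_v^2=2r_v/d_v$.

For $\rho_v=\mu d_v/2$ we have $C\rho=\mu P^{2t-1}\mathbf1=m$. So the model is balanced, with $K=\mu^2|E|$ and $\kappa_v=r_v$. Now apply parts (a) and (c) of Theorem 1. ∎

After one round, every $r_v$ equals $1/2$, and the weights depend only on the degrees. With more rounds, the discounting becomes essential.

**Example 1.** *Fix $\mu$. Let $G$ consist of a clique on $k$ vertices and $M$ further disjoint edges, where $k$ is large, and let $t\ge\log_2k$. On the clique, the nontrivial eigenvalues of $P$ lie in $[0,1/2]$, so $r_v\le2/k$. By (4), each clique member therefore has log-odds $\Omega(k^2)$. Every other voter has constant log-odds.*

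*Take $M=\lceil k^{5/2}\rceil$. With undiscounted log-odds weights, the clique outweighs everyone else. That rule errs whenever all first-round outcomes in the clique have the wrong sign, so its exponent is $O(k^2)$. Discounted majority has exponent $\Omega(k^{5/2})$.*

*Now take $M=\lceil k^{3/2}\rceil$. Simple majority errs whenever all $M$ isolated conversations have the wrong sign, so its exponent is $O(k^{3/2})$. Discounted majority has exponent $\Omega(k^2)$. Thus neither classical rule attains any constant fraction of the optimal exponent.*

Theorem 1 also gives a necessary and sufficient condition for a jury theorem at an arbitrary stage of deliberation.

**Corollary 2.** *A sequence of Gaussian opinions models admits monotone rules with error tending to zero if and only if $K\to\infty$. In that case discounted majority is such a rule. For Gaussian DeGroot models with fixed $\mu$, the condition is equivalent to*

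$$\min_\pi\ \max_i\ \sum_v\pi_vW_{vi}\ \longrightarrow\ 0,$$

*where $\pi$ ranges over probability distributions on the voters.*

*Proof.* The first two statements follow from Theorem 1. For the last, write $\rho=a\pi$ and optimize over $a\ge0$ to get $K=\mu^2/\min_\pi\|W^T\pi\|_2^2$. The vector $z=W^T\pi$ is a probability vector, so $\|z\|_\infty^2\le\|z\|_2^2\le\|z\|_\infty$. ∎

At consensus all rows of $W$ are equal, and this becomes the condition of Golub and Jackson (2010). The next example shows why parts (b) and (c) of Theorem 1 have to be separate.

**Example 2.** *In a Gaussian DeGroot model, a leader keeps her signal $X_0$. For $j=1,2$, there is a group of $n$ voters with opinions $(jX_0+X_v)/(j+1)$. Everyone puts weight at least $1/2$ on $X_0$. Hence $K\le4\mu^2$, and every monotone rule has error at least $\Phi(-2\mu)$.*

*As $n\to\infty$, however, the fraction $f_j$ of group $j$ that votes for $1$ tends to $\Phi(jX_0+c\mu)$. Therefore $2\Phi^{-1}(f_1)-\Phi^{-1}(f_2)\to c\mu$, and the error of the maximum likelihood rule tends to zero. This estimate counts the votes of the second group against the alternative that they support.*

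### The Factor of Two Is Necessary

It is easy to see that no rule can always have an exponent much above $K/4$. Take repeated conversations on two disjoint copies of a connected graph, and let $t\to\infty$. Each copy then votes as a bloc. Two independent, equally competent blocs are no more accurate than one, so the optimal error tends to $\Phi(-\sqrt{K/2})$.

In that example, though, a weighted majority is itself optimal in the limit. One might therefore hope that some weighted majority always comes closer to the best rule than Theorem 1 guarantees. We now show that this is false.

**Theorem 2.** *Fix $\mu>0$ and $\varepsilon\in(0,1)$. For infinitely many $n$, there is a Gaussian DeGroot model with $n$ voters and doubly stochastic $W$, so that $K=\mu^2n$, in which*

- *some monotone rule has error at most $e^{-(1-\varepsilon)K/2}$, and*
- *every weighted majority has error at least $e^{-(1+\varepsilon)K/4}$.*

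We will place the evidence at the points of a high-dimensional cube and let each voter listen to a few nearby points. Whatever the weights, about half of the cube then suffices to mislead a weighted majority. But by concentration of measure, some voter always hears a representative sample of the whole cube.

*Proof.* Choose $\delta\in(0,1)$ with $(1-\delta)^2>1-\varepsilon$, an odd integer $Q>1/\varepsilon$, and an integer $r\ge16/\delta^2$. Let $\mathcal B=\mathbb Z_Q^D$, where the dimension $D$ will be chosen below. We call the $N=Q^D$ elements of $\mathcal B$ *blocks*.

A *type* is an $r$-tuple of blocks for which there are more than $DQ/(Q+1)$ coordinates on which all $r$ blocks agree. For $x\in\mathbb R^{\mathcal B}$ and an $r$-tuple $\tau$, let $x(\tau)$ be the average of $x$ over the entries of $\tau$. Write $\|x\|^2=\frac1N\sum_bx_b^2$.

**Claim.** *If $D$ is large enough, then for all $x,y$ with $\|x-\mathbf1\|\le1-\delta$ and $\|y+\mathbf1\|\le1-\delta$, there is a type $\tau$ with $x(\tau)>0>y(\tau)$.*

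To prove the claim, partition the plane into grid squares of side $\delta/4$. Put two blocks in the same *class* if their points $(x_b,y_b)$ lie in the same square. By Markov's inequality, all but a fraction $1/(8r)$ of the blocks have their points in the box

$$|x_b-1|\le4\sqrt r,\qquad|y_b+1|\le4\sqrt r.$$

Let $s$ be the number of squares that meet this box, and let $\eta=1/(8rs)$. Neither depends on $D$, $x$ or $y$. Call a class *large* if it contains at least a fraction $\eta$ of the blocks. Then all but a fraction $1/(4r)$ of the blocks lie in large classes.

Draw $\tau_0=(b_1,\dots,b_r)$ uniformly from $\mathcal B^r$. At a uniformly random block, $x$ has mean at least $\delta$, $y$ has mean at most $-\delta$, and both have variance at most $1$. By Chebyshev's inequality, each of the events $x(\tau_0)\le\delta/2$ and $y(\tau_0)\ge-\delta/2$ has probability at most $1/4$. The probability that some $b_i$ lies outside the large classes is also at most $1/4$. Fix a tuple $\tau_0$ that avoids all three events.

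Next we move the entries of $\tau_0$ close together. The bounded differences inequality (McDiarmid 1989) has the following standard consequence. If a subset of $\mathbb Z_Q^D$ has density at least $\eta$, then the points at Hamming distance at least $\gamma D$ from it have density at most $\eta^{-1}e^{-\gamma^2D}$.

Take $\gamma=1/(r(Q+1))$, and take $D$ so large that $r\eta^{-1}e^{-\gamma^2D}<1$. Then some block $z$ is at distance less than $\gamma D$ from the class of every $b_i$. Choose $b_i'$ in the class of $b_i$ at distance less than $\gamma D$ from $z$, and let $\tau=(b_1',\dots,b_r')$. There are more than $D-r\gamma D=DQ/(Q+1)$ coordinates on which all these blocks agree with $z$, so $\tau$ is a type. Moving within a class changes $x$ and $y$ by at most $\delta/4$, so $x(\tau)>\delta/4$ and $y(\tau)<-\delta/4$. This proves the claim.

*The network.* Fix such a $D$, and let $M$ be a large multiple of the number of types. Place $M$ voters in each block, so that $n=NM$. Let $\bar X_b$ be the average signal in block $b$. Assign a type to each voter, using all types equally often. A voter of type $\tau$ adopts the opinion $\bar X(\tau)$.

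The resulting matrix $W$ is row-stochastic. The set of types is invariant under translations of $\mathbb Z_Q^D$, so all column sums are equal, and $W$ is doubly stochastic. Below, $M\to\infty$ with everything else fixed.

*A good monotone rule.* Choose $1$ if and only if there is an $x$ with $\|x-\mathbf1\|\le1-\delta$ such that every voter whose type satisfies $x(\tau)>0$ votes for $1$. This rule is monotone.

Put $\xi=\bar X/\mu$, and suppose that $\|\xi-c\mathbf1\|\le1-\delta$. If $c=1$, then $x=\xi$ is a witness. If $c=-1$, the claim with $y=\xi$ shows that there is no witness. In both cases the rule is right. The variable $K\|\xi-c\mathbf1\|^2$ is chi-squared with $N$ degrees of freedom, and $N$ is fixed. So the error is at most

$$P\big(\chi^2_N>(1-\delta)^2K\big)=e^{-(1-\delta)^2K/2+o(K)}.$$

*All weighted majorities are worse.* Fix any weights, not all zero. (If all are zero, the error is $1/2$.) Choose uniformly a coordinate $j$ and a set $T\subset\mathbb Z_Q$ of size $(Q+1)/2$. Let $H$ be the set of blocks whose $j$th coordinate lies in $T$. Any given type has all its entries in $H$ with probability greater than

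$$\frac Q{Q+1}\cdot\frac{Q+1}{2Q}=\frac12.$$

Hence, for some such $H$, the voters whose types lie entirely in $H$ hold more than half of the weight. The rule errs if $\bar X_b$ has the wrong sign for every $b\in H$. Since $|H|=N(Q+1)/(2Q)$, this has probability

$$\Phi(-\mu\sqrt M)^{|H|}=e^{-(1+1/Q)K/4-o(K)},$$

which does not depend on the weights. Both bounds in the theorem follow for large $M$. ∎

## Binary Evidence

### The Independent Conversations Model

The guarantee also holds in the model for which computing the likelihood was shown to be #P-hard. In place of Lemma 1, we use an inequality of Finner (1992): if $g_v\ge0$ are functions of a family of independent variables, and each variable affects at most two of the functions, then

$$\mathbb E\prod_vg_v^{1/2}\le\prod_v(\mathbb Eg_v)^{1/2}.$$

Tail bounds for families with this kind of bounded overlap are well known (Gavinsky et al. 2015).

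**Theorem 3.** *In the independent conversations model, let $q=1-p$. The weighted majority with weights $\log(p_v/q_v)$, which depend only on $p$ and the degrees, has error at most $(4pq)^{|E|/4}$. The maximum likelihood rule has error at least $(4pq)^{(|E|+1)/2}/(2|E|+4)$.*

*Proof.* Use the functions $g_v$ from the proof of Theorem 1. Each edge affects two of them, so Finner's inequality bounds the error by $\prod_v(4p_vq_v)^{1/4}$. Since $\sum_vd_v=2|E|$, the first statement will follow from

$$4p_vq_v\le(4pq)^{(d_v+1)/2}.\tag{5}$$

Write $d_v=2k-1$ and $\theta=2p-1$, and regard $F=2p_v-1$ as a function of $\theta\in[0,1]$. Differentiating the binomial tail gives $F'(\theta)=a(1-\theta^2)^{k-1}$ for a constant $a>0$. Thus $F$ is concave, with $F(0)=0$ and $F(1)=1$.

The function $h=F^2-1+(1-\theta^2)^k$ vanishes at $0$ and at $1$, and

$$h'(\theta)=2\theta(1-\theta^2)^{k-1}\big(aF(\theta)/\theta-k\big).$$

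By concavity, $F(\theta)/\theta$ is nonincreasing. So $h'$ can change sign only from positive to negative, and therefore $h\ge0$. This is (5).

For the lower bound, let the organizer see all conversations, plus one extra independent conversation if $|E|$ is odd. She then sees an even number $M\le|E|+1$ of outcomes, and her best rule is their majority. Its error is at least half the probability of a tie, and

$$\frac12\binom M{M/2}(pq)^{M/2}\ge\frac{(4pq)^{M/2}}{2(M+1)}\ge\frac{(4pq)^{(|E|+1)/2}}{2|E|+4}.\qquad∎$$

Weighted averaging of binary evidence behaves differently, because a tiny weight can break many ties at once. In the *binary DeGroot model*, the signals $X_v\in\{-1,1\}$ independently equal $c$ with probability $p$, and $A_v=\operatorname{sgn}(WX)_v$ for a row-stochastic $W$.

**Example 3.** *Consider a wheel with a hub and $n\ge3$ rim voters. Each spoke has weight $1/(3n)$ in both directions. The hub puts her remaining weight on herself, and each rim voter splits hers equally between her two rim neighbors. Then $W$ is symmetric and doubly stochastic. The hub votes for her own signal $X_0$, and rim voter $v$ votes for the majority of $X_0$, $X_{v-1}$ and $X_{v+1}$.*

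*Let $1/2<p<1/\sqrt2$. Given that $X_0$ is wrong, each voter is right with probability at most $p^2$. By Markov's inequality, every weighted majority has error at least $(1-p)(1-2p^2)$, for every $n$. Yet the fraction of rim voters who disagree with the hub tends to $p^2$ if she is wrong and to $(1-p)^2$ if she is right. So the error of the maximum likelihood rule tends to zero.*

### Computational Hardness

In Example 3, a different simple rule succeeds. We now show that sometimes no efficient rule does. This does not follow from worst-case hardness of the likelihood: as Theorem 3 shows, such hardness is compatible with very accurate efficient rules.

We assume the hardness of *learning parity with noise* (LPN) at constant noise rates, in its syndrome form (Blum et al. 1993; Fischer and Stern 1996). Fix any constants $q\in(0,1/2)$ and $R\in(0,1)$. Let $H$ be a uniform $\lfloor RN\rfloor\times N$ binary matrix, and let $b\in\{0,1\}^N$ have independent entries of mean $q$. The assumption is that no randomized polynomial-time algorithm distinguishes $(H,Hb\bmod2)$ from $(H,u)$, with $u$ uniform, with more than negligible advantage.

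**Theorem 4.** *Assume LPN. For every $\varepsilon>0$ and every rational $p>1/2$ sufficiently close to $1/2$, there is a polynomial-time samplable family of row-stochastic matrices $W_N$ with the following properties in the binary DeGroot model.*

- *The maximum likelihood rule has error at most $\varepsilon+o(1)$.*
- *Every randomized polynomial-time algorithm that is given $W_N$ and the votes has error at least $1/2-\varepsilon-o(1)$.*

*Errors are averaged over $W_N$, and $o(1)$ refers to $N\to\infty$.*

The votes will reveal parities of the signals. To keep all weights nonnegative we add a large increasing term, an idea familiar from monotone cryptography (Goldreich and Izsak 2012). That term would itself reveal $c$. So we need a mask that is built from the signals with positive weights and nevertheless carries little information about $c$.

**Lemma 2.** *Let $\Lambda_\theta=\sum_{l=1}^J2^{J-l}B_l$, where $B_l$ is a sum of $4l$ variables in $\{-1,1\}$, all independent and of mean $\theta$. For every $\varepsilon>0$ there is an $\eta\in(0,1/2]$ with the following property. For all $J\ge1$, all $|\theta|\le\eta$, and all even integers $a$ with $|a|\le\eta2^J$, the total variation distance between $\Lambda_\theta+a$ and $\Lambda_0$ is at most $\varepsilon$.*

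*Proof.* Note that $\sum_{l\ge1}4l2^{-l}=8$. So both variables are even integers of absolute value at most $9\cdot2^J$, and there are at most $10\cdot2^J$ such integers. Put

$$\psi_\theta(u)=\mathbb Ee^{iu\Lambda_\theta/2^J}=\prod_{l=1}^J\big(\cos(u/2^l)+i\theta\sin(u/2^l)\big)^{4l}.$$

By Cauchy–Schwarz and Parseval's identity, the square of the distance is at most

$$\int_{|u|\le2^{J-1}\pi}\big|e^{iua/2^J}\psi_\theta(u)-\psi_0(u)\big|^2\,du.$$

On the range $2^{l-2}\pi\le|u|\le2^{l-1}\pi$, where $1\le l\le J$, the $l$th factor shows that $|\psi_\theta|^2$ and $|\psi_0|^2$ are at most $(5/8)^{4l}\le4^{-l}$. Hence the ranges with $l>l_0$ contribute at most $2\pi2^{-l_0}$ in total.

What remains is contained in $|u|\le2^{l_0-1}\pi$. Comparing the products factor by factor bounds the absolute difference there by $(\eta+8|\theta|)|u|\le9\eta|u|$. Choose $l_0$ large and then $\eta$ small. ∎

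*Proof of Theorem 4.* Choose $k$ with $2(2/3)^k\le\varepsilon$, and take $\eta$ from Lemma 2 for $\varepsilon/2$. Let $\theta=2p-1\le\min(1/3,\eta,\varepsilon/k)$ and $q=1-p$. Fix $q'\in(q,1/2)$ and a rational $R$ with $h_2(q')<R<1$, where $h_2$ is the binary entropy. Draw $H$ uniformly, with $\ell=\lfloor RN\rfloor$ rows.

*The network.* We use the following disjoint groups of signals:

- leader signals $L_1,\dots,L_k$;
- message signals $X_1,\dots,X_N$;
- padding signals $U_{ij},U'_{ij}$ for $i\le\ell$ and $j\le N^6$;
- the signals of a mask $\Lambda$, as in Lemma 2.

Let $T$ be twice the sum of all message and padding signals. For the mask, take the least $J$ such that $|T|\le\eta2^J$ always holds. Put $S_0=0$ and, for $1\le i\le\ell$,

$$S_i=\sum_jH_{ij}X_j+2\sum_j(U_{ij}-U'_{ij}).$$

Each $\Lambda+T+S_i$ is a linear form in the signals with nonnegative integer coefficients. Its absolute value is bounded by an integer $\Gamma$ that is polynomial in $N$.

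For each $a\in\{1,\dots,k\}$, $i\in\{0,\dots,\ell\}$ and $s\in\{\frac12,\frac32,\dots,\Gamma+\frac12\}$, add a voter with opinion

$$\Lambda+T+S_i+sL_a,$$

divided by the sum of its coefficients. These opinions are never zero. The added voters' own signals receive weight zero from everyone. The owners of the signals listed above all adopt the opinion $L_1$. This defines a row-stochastic matrix $W_N$ of polynomial size.

Write $X_j=1-2b_j$. Over the integers, write $Hb=y+2z$ with $y\in\{0,1\}^\ell$. Then

$$S_i=\sum_jH_{ij}-2y_i+4(Z_i-z_i),\tag{6}$$

where $Z_i=\frac12\sum_j(U_{ij}-U'_{ij})$. Each $Z_i$ is a difference of two independent binomial variables, and its law does not depend on $c$.

*The votes usually determine the truth.* With probability at least $1-\varepsilon$, the leader signals are not all equal. The votes with $s=\Gamma+\frac12$ reveal the leader signals. Given leaders of both signs, the votes compare each integer $\Lambda+T+S_i$ with every half-integer in its range, and so determine it. Subtracting the value for $i=0$ gives $S_i$, and (6) then gives $y$.

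Now choose $1$ if and only if $y=Hb'\bmod2$ for some $b'$ of Hamming weight at most $q'N$. If $c=1$, then $b$ is such a vector with probability $1-o(1)$. If $c=-1$, then with probability $1-o(1)$ the weight of $b$ exceeds $q'N$. In that case, each of the at most $2^{h_2(q')N}$ candidates satisfies $Hb'=Hb\bmod2$ with probability $2^{-\ell}$. So with probability $1-o(1)$ none does. This rule has error at most $\varepsilon+o(1)$, and the maximum likelihood rule is at least as good for each $H$.

*Efficient rules fail.* Condition on $c$. The matrix and the votes are efficiently computable from $H$, the leader signals, $\Lambda+T$, and the $S_i$. We make three successive replacements and bound the total variation cost of each.

1. Replace the leader signals by fair coins. This costs at most $k\theta/2\le\varepsilon/2$.
2. Replace $\Lambda+T$ by an independent copy of $\Lambda_0$. Conditioning on everything except the mask, Lemma 2 shows that this costs at most $\varepsilon/2$.
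3. Delete the terms $z_i$ from (6). The law of $Z_i$ is log-concave, hence unimodal, and its largest atom is $O(N^{-3})$. A unit shift therefore costs $O(N^{-3})$. Since $0\le z_i\le N$ and $\ell\le N$, the total cost is $O(1/N)$.

After these replacements, the input to the algorithm can be generated in polynomial time from $(H,y)$, up to negligible sampling error, without knowing $c$.

If $c=1$, the pair $(H,y)$ is indistinguishable from uniform by LPN. If $c=-1$, then $\mathbf1-b$ has independent entries of mean $q$, and $y=H\mathbf1+H(\mathbf1-b)\bmod2$, so the same holds. Hence the probabilities that the algorithm chooses $1$ under the two values of $c$ differ by at most $2\varepsilon+o(1)$. Its error is therefore at least $1/2-\varepsilon-o(1)$. ∎

## Conclusion

We asked what an organizer loses by using a weighted majority after the voters have deliberated. For Gaussian opinions with nonnegative correlations, the worst-case loss against the best monotone rule is exactly a factor of two in the asymptotic error exponent. In balanced models, the guarantee holds against maximum likelihood. Repeated Gaussian conversations are balanced on every undirected network, and there the rule needs only two facts about each voter's position: her degree and a return probability. The guarantee extends to one round of binary conversations. It does not extend to general averaging of binary signals, where, assuming LPN and for $p$ near $1/2$, the votes can contain the truth in a form that no efficient rule can extract.

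Two questions remain. First, Theorem 2 uses a directed weighted network, and we do not know the exact worst-case ratio within the repeated conversations model. Second, the bound $e^{-K/4}$ says nothing when $K$ is small. Is there always a weighted majority with error at most $\Phi(-\sqrt{K/2})$? Two equally competent independent voters would make this tight for every $K$. For independent voters, its first-order form as $K\to0$ is the sharp Khintchine inequality of Szarek (1976).
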